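# Optimal Noise for the Maximum Error under Threshold Personalized Multi-party Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed analytics, parties often protect a joint result by each adding independent noise inside a secure computation. Liu et al. found the best Gaussian noise of this kind for $n$ parties with personalized budgets, of whom $t$ may collude. We ask which noise is best when arbitrary distributions are allowed and the loss is the largest error among $d$ answers. We determine the optimal error up to universal constants for every $n$ and $t$, with personalized $\epsilon_j$ and sensitivities, over a wide range of a common $\delta$. The answer has a transition near $t=d$. With equal budgets and an honest majority, the parties match a trusted curator while $t$ is slightly below $d$. When $t$ is slightly above $d$, the optimal overhead is $\Theta(\sqrt{\ln\ln(1/\delta)})$. Gaussian noise has overhead $\Theta(\sqrt{\ln d})$ in both cases. As a consequence, the least maximum error of infinitely divisible noise for $d$ counting queries is $\Theta(\sqrt{d\ln(1/\delta)\ln\ln(1/\delta)}/\epsilon)$.

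**Index Terms:** Differential privacy, secure multi-party computation, personalized privacy, maximum error, infinite divisibility.

## I. Introduction

Organizations that pool their data often have no curator whom they all trust, and they need different amounts of protection. Threshold personalized multi-party differential privacy (TPMDP), introduced by Liu et al. [1], gives each party its own guarantee against any $t$ others. In their mechanism, every party contributes an independent Gaussian vector, so the only extra work in the secure computation is addition. They find the variances with the least total by solving a linear program.

When the result consists of $d$ answers, one often needs all of them to be accurate. For queries of sensitivity one, let $\sigma=\sqrt{d\ln(1/\delta)}/\epsilon$. Gaussian noise has maximum error of order $\sigma\sqrt{\ln d}$. A line of work [2]–[5] reduced this to $O(\sigma)$ for a trusted curator, who either corrects the worst answers or uses bounded noise. Neither method transfers directly to the setting of [1]. Corrections need access to the exact answers, and a nondegenerate bounded distribution is not infinitely divisible.

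We therefore keep the mechanism of [1], allow each party any noise distribution on $\mathbb R^d$, and ask how the least maximum error depends on the threshold and the budgets. We give a closed formula that is tight up to universal constants.

The upper bound comes from a layered mechanism. Small committees add bounded noise to each answer, and different answers have different committees. A coalition much smaller than $d$ can capture only a few of them. For larger coalitions, parties secretly volunteer to protect blocks of answers.

The lower bound allows the parties to use different distributions, with arbitrary dependence among coordinates. It shows that the remaining factor $\sqrt{\ln\ln(1/\delta)}$ is unavoidable for large $t$, even when the coalition is a vanishing fraction of the parties.

## II. Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\operatorname{avg}$ for an arithmetic mean and $\omega_1,\omega_2,\dots$ for independent uniform signs.

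### A. Private Noise

**Definition 1.** A random vector $Z\in\mathbb R^N$ is *$(\epsilon,\delta,\Delta)$-private* if, for all measurable $E$ and all $\|v\|_\infty\le\Delta$,
$$\Pr[Z+v\in E]\le e^\epsilon\Pr[Z\in E]+\delta .$$

Adding an independent vector or deleting coordinates preserves this property.

A *bump of amplitude $a$* is a variable $a\beta$, where $\beta$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. Its Fisher information is $\pi^2/a^2$. The *power* of a sum of independent centered Gaussians and bumps is the sum of the Gaussian variances and the squared amplitudes.

### B. Probabilistic Tools

Stam's inequality [8] states that the Fisher information $J$ of independent variables satisfies $1/J(X+Y)\ge1/J(X)+1/J(Y)$. A variable of power $V$ therefore has $J\le\pi^2/V$.

We use the Chernoff bound in the following form. A Poisson variable, or a sum of independent $[0,1]$-valued variables, with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

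For a finite set $\mathcal T\subset\mathbb R^n$, put $\rho(\mathcal T)=\mathbb E\max_{x\in\mathcal T}|\sum_i\omega_ix_i|$. Let $B_1,B_2$ be the unit balls of $\ell_1,\ell_2$.

**Fact 1** (Contraction [9, Theorem 4.12]). If each $\phi_i$ is 1-Lipschitz and $\phi_i(0)=0$, then $\mathbb E\max_{x\in\mathcal T}|\sum_i\omega_i\phi_i(x_i)|\le2\rho(\mathcal T)$.

**Fact 2** (Talagrand's minoration [9, Theorem 4.15]). There is a universal $K$ such that, for every $\eta>0$, the set $\mathcal T$ is covered by at most $\exp(K^2\rho(\mathcal T)^2/\eta^2)$ translates of $K\rho(\mathcal T)B_1+\eta B_2$.

## III. Problem Formulation

### A. Computation and Threat Model

There are $n$ semi-honest parties, of whom at most $t$ collude, where $1\le t\le n-1$. They compute a query $F$ with values in $\mathbb R^d$. Changing the input of party $j$ changes each coordinate of $F$ by at most $\Delta_j>0$. Party $j$ has budget $(\epsilon_j,\delta)$.

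Party $i$ samples a vector $X_i\in\mathbb R^d$, independently of the inputs and of the other parties. Write $X_H=\sum_{i\in H}X_i$. A secure computation, which we treat as ideal, gives everyone $F(\boldsymbol x)+X_{[n]}$.

A coalition can subtract its own noise. Beyond its inputs and noise, its refined view in the sense of [1] thus consists of $F(\boldsymbol x)+X_H$, where $H$ is its complement. TPMDP for all such queries is the condition
$$X_H\text{ is }(\epsilon_j,\delta,\Delta_j)\text{-private whenever }j\in H\text{ and }|H|\ge n-t. \tag{1}$$
It suffices to check sets of size $n-t$.

### B. Optimization Objective

We study
$$\mathrm{OPT}=\inf\big\{\mathbb E\|X_{[n]}\|_\infty:\ X_1,\dots,X_n\text{ are independent and satisfy (1)}\big\}.$$
Our notation is
$$h=n-t,\qquad r=\frac nh,\qquad \theta=\frac{n\ln r}{d},$$
$$L=\ln\frac1\delta,\qquad m=\ln L,\qquad q=\ln d,\qquad \sigma_j=\frac{\Delta_j\sqrt{dL}}{\epsilon_j}.$$
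Order the parties so that $\sigma_1\ge\dots\ge\sigma_n$, and set $\sigma_j=0$ for $j>n$. Since $1-1/r\le\ln r\le r-1$,
$$t/d\le\theta\le rt/d. \tag{2}$$

Throughout, we assume
$$d\ge3,\qquad L_0\le L\le d/q^3,\qquad \sqrt\delta\le\epsilon_j\le1, \tag{3}$$
where $L_0$ is a sufficiently large universal constant. In particular, $d$ and $m$ are large and $m\le q$.

We will prove that $\mathrm{OPT}\asymp\Psi_1+\Psi_2$, where
$$\Psi_1=\sum_{j\le\min(r,q)}\sigma_j+\Big(q\sum_{q<j\le r}\sigma_j^2\Big)^{1/2},\qquad
\Psi_2=\sum_{r<j\le\sqrt{rm}}\min\Big\{1,\frac{\sqrt{r\theta}}j\Big\}\,\sigma_j .$$

## IV. The Layered Mechanism

### A. Algorithmic Description

For integers $\ell\ge0$, define
$$R_\ell=2^\ell r,\qquad \lambda_\ell=\sigma_{\lfloor R_\ell\rfloor+1},\qquad f_\ell=\min\Big\{1,\ \frac{\theta}{4^\ell r}+16^{-\ell}\Big\}.$$
Let $\Lambda$ be the least $\ell\ge0$ with $R_\ell\ge\sqrt{rm}$. The *class* $\ell(j)$ of party $j$ is the least $\ell\ge0$ with $j\le R_\ell$. Thus $\sigma_j\le\lambda_\ell$ whenever $\ell<\ell(j)$.

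For every coordinate $k$ and every $\ell<\Lambda$, there is a fixed public committee $\mathcal C_{k,\ell}$ with $\lceil128\cdot4^\ell r\rceil$ seats. A party may hold several seats. Lemma 2 below assigns them.

**Algorithm 1 (noise of party $i$).** Add the following independent layers, and multiply the sum by the universal constant $C_*$ of Lemma 1.

1. *Gaussian floor.* On each coordinate, add a centered Gaussian of variance $\lambda_0^2/(qh)+\mathbf 1\{i\le r\}\sigma_i^2/q$.
2. *Personal layer.* If $\ell(i)\le\Lambda$, add a bump of amplitude $\sqrt{f_{\ell(i)}}\,\sigma_i$ to each coordinate.
3. *Committee layers.* For each seat held in $\mathcal C_{k,\ell}$, add a bump of amplitude $2^{-\ell}\sqrt{f_\ell}\,\lambda_\ell$ to coordinate $k$.
4. *Volunteer layer.* Run Algorithm 2 with $\lambda=\sqrt{f_\Lambda}\,\lambda_\Lambda$.

**Algorithm 2 (volunteer layer at level $\lambda$).**

1. If $r>q$ or $L^4>d$, add $\mathcal N(0,(\lambda^2/h)I)$ and stop.
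2. Otherwise, use a fixed partition of the coordinates into $B=\lceil L^4\rceil$ blocks of size at most $2d/B$. Let $g^*=\lceil\log_4L\rceil$.
3. For each block and each $0\le g\le g^*$, draw an independent Poisson count with mean $32\cdot4^g(r+m)/n$. Add that many independent bumps of amplitude $8^{-g}\lambda\sqrt{r/(r+m)}$ to each coordinate of the block.

### B. Privacy Analysis

The first lemma shows that some coordinates may be weakly protected, provided the reciprocal powers are small on average. The other two control this average. The proofs are in Appendix A.

**Lemma 1.** There is a universal $C_*$ with the following property. Let $Z\in\mathbb R^d$ have independent coordinates, each an independent sum of finitely many bumps and a centered Gaussian of variance at least $\sigma_j^2/q$. If their powers satisfy $\sum_k\sigma_j^2/V_k\le31d$, then $C_*Z$ is $(\epsilon_j,\delta/2,\Delta_j)$-private.

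Given a set $H$ of parties, let $\ell_k$ be the least $\ell<\Lambda$ for which $H$ holds at least $4^\ell$ seats of $\mathcal C_{k,\ell}$. Put $\ell_k=\Lambda$ if there is none.

**Lemma 2.** The committees can be chosen so that $\sum_k1/f_{\ell_k}\le6d$ for every $H$ of size $h$.

**Lemma 3.** Let $1\le h\le n$ and $\lambda>0$. The total noise of Algorithm 2 has expected maximum norm at most $C\lambda\sqrt{r\min(q,r+m)}$. For any fixed $H$ of size $h$ and any $Q\subset[d]$, the powers $P_k$ contributed by $H$ satisfy
$$\sum_{k\in Q}\lambda^2/P_k\le4|Q|+64d/L$$
with probability at least $1-\delta/2$ over the Poisson counts.

**Theorem 1.** With the committees of Lemma 2, Algorithm 1 satisfies (1).

### C. Optimal Utility

**Theorem 2.** Algorithm 1 has $\mathbb E\|X_{[n]}\|_\infty\le C(\Psi_1+\Psi_2)$.

**Theorem 3.** All independent $X_1,\dots,X_n$ satisfying (1) have $\mathbb E\|X_{[n]}\|_\infty\ge c(\Psi_1+\Psi_2)$. Hence
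$$\mathrm{OPT}\asymp\Psi_1+\Psi_2 .$$

Theorem 2 is proved in Appendix A and Theorem 3 in Appendix B. The lower bound uses only shifts in $\{0,\pm\Delta_j\}^d$, so it applies to sums of binary vectors.

## V. Consequences

**Corollary 1 (equal budgets).** Let $\sigma_j=\sigma$ for all $j\le n$, let $t\le n/2$, and put $x=\min(t/d,m)$. Then
$$\mathrm{OPT}\asymp\sigma\Big(1+\sqrt x\,\ln\frac{em}x\Big).$$

**Corollary 2 (infinitely divisible noise).** Under (3), the infimum of $\mathbb E\|Z\|_\infty$ over infinitely divisible $(\epsilon,\delta,\Delta)$-private vectors $Z\in\mathbb R^d$ is
$$\Theta\Big(\frac\Delta\epsilon\sqrt{d\,\ln(1/\delta)\,\ln\ln(1/\delta)}\Big).$$

Both are proved in Appendix C.

**Comparison with existing works.** Under (3), the analytic Gaussian scale of party $j$ is of order $\sigma_j$. By [1, Theorem 2], the multi-party Gaussian mechanism then has maximum error of order $(q\sum_{j\le r}\sigma_j^2)^{1/2}$. Table I compares this with the optimum. For an honest majority and $\delta=d^{-\Theta(1)}$, the overhead falls from $\sqrt{\ln d}$ to $O(\sqrt{\ln\ln d})$.

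*Table I. Order of the maximum error divided by $\sigma$, for equal budgets. A trusted curator achieves $O(1)$ [4], [5].*

| Regime | Gaussian mechanism [1] | Optimum |
|---|---|---|
| $t\le n/2$ and $t\le d/\ln^2m$ | $\sqrt{\ln d}$ | $1$ |
| $t\le n/2$ and $t=d$ | $\sqrt{\ln d}$ | $\ln\ln\ln(1/\delta)$ |
| $t\le n/2$ and $t\ge dm$ | $\sqrt{\ln d}$ | $\sqrt{\ln\ln(1/\delta)}$ |
| $m\le r\le\ln d$ | $\sqrt{r\ln d}$ | $r$ |
| $r\ge\ln d$ | $\sqrt{r\ln d}$ | $\sqrt{r\ln d}$ |

Personalization also behaves differently. The Gaussian error is determined, up to a constant, by the $\lfloor r\rfloor$ most demanding parties. The optimal error depends on parties up to rank $\max(r,\sqrt{rm})$, with harmonic weights beyond rank $\max(r,\sqrt{r\theta})$.

These comparisons concern orders of growth. We have not optimized the constants or run experiments.

## VI. Related Work

**Multi-party differential privacy.** Distributed noise generation goes back to Dwork et al. [11], and privacy against $t$ colluders was formalized by Beimel et al. [12]. Gaussian shares calibrated to a collusion threshold appear in [13]. Liu et al. [1] optimized them for personalized budgets.

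**Maximum error with a curator.** Steinke and Ullman [2] proved a lower bound of order $\sigma$ and improved on the Gaussian mechanism. Ganesh and Zhao [3] narrowed the gap. Dagan and Kur [4] and Ghazi et al. [5] reached $O(\sigma)$. Our use of bounded noise follows [4]. For mean squared error, in contrast, Wei et al. [14] show that Gaussian noise is asymptotically optimal in high dimension when $\delta$ is small.

**Infinitely divisible noise.** Following Pagh and Stausholm [6], Harrison and Manurangsi [7] showed that infinite divisibility costs only a constant factor in mean squared error for a scalar query under pure privacy. Corollary 2 determines its cost for the maximum error of many queries under approximate privacy.

**Techniques.** The squared-cosine density is the classical minimizer of Fisher information on an interval; see [15] for its use in privacy. Random committees go back to Bracha [17], and the factor $\ln r$ in $\theta$ parallels the bounds for dispersers in [18]. Lemma 4 combines a tracing test with group privacy, in the spirit of [2]. The form of $\Psi_1$ is that of Montgomery-Smith's estimate for Rademacher sums [16]. The truncated distances in Appendix B come from Talagrand's work on infinitely divisible processes [10].

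## VII. Conclusions

Under (3), we have determined the least maximum error of independent additive noise for TPMDP, up to universal constants. It depends on the ratio of colluders to queries as well as on the fraction of honest parties. The lower bound does not cover shared randomness or noise sampled inside a general secure computation, which can emulate a curator. Widely different values of $\delta_j$, and the best constants, remain open.

## Appendix A. Proofs of the Upper Bound

### A. Privacy

*Proof of Lemma 1.* Write $\epsilon=\epsilon_j$ and fix $\|v\|_\infty\le\Delta_j$. Let $\psi_k$ be minus the logarithmic derivative of the density of $C_*Z_k$, evaluated at $C_*Z_k$. Put $\kappa=2L/\epsilon$ and $\xi_k=\kappa v_k\psi_k$. Since $(\kappa v_k)^2\le4L\sigma_j^2/d$, Stam's inequality gives
$$\sum_k\mathbb E\xi_k^2\le124\pi^2L/C_*^2 .$$

If $G_k$ is the Gaussian part of $C_*Z_k$, then $\psi_k=\mathbb E[G_k\mid Z_k]/\operatorname{Var}G_k$. Thus $\xi_k$ is a conditional expectation of a centered Gaussian with variance at most $4Lq/(C_*^2d)\le1$. By Jensen's inequality,
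$$\mathbb E\big[\xi_k^4e^{|\xi_k|}\big]\le C\big(Lq/(C_*^2d)\big)^2 .$$
Let $S=\sum_kv_k\psi_k$. Using $e^x\le1+x+x^2+x^4e^{|x|}$ and $Lq^2\le d$, we get $\mathbb Ee^{\kappa S}\le e^L$ for large $C_*$. Hence
$$\mathbb E(S-\epsilon)_+\le\kappa^{-1}e^{-\kappa\epsilon}\,\mathbb Ee^{\kappa S}\le\frac{\epsilon\delta}{2L}.$$

For $p(x)=\Pr[C_*Z+xv\in E]$, differentiating the density gives
$$p'(x)=\mathbb E\big[S\,\mathbf 1\{C_*Z+xv\in E\}\big]\le\epsilon p(x)+\frac{\epsilon\delta}{2L}.$$
Therefore $p(1)\le e^\epsilon p(0)+(e^\epsilon-1)\delta/(2L)\le e^\epsilon p(0)+\delta/2$. ∎

*Proof of Lemma 2.* Fill the seats independently and uniformly from a pool of $n'=\min(n,2t)$ parties. Every $H$ contains $n'-t$ members of the pool, and enlarging $H$ cannot increase $1/f_{\ell_k}$. It suffices to treat subsets of the pool of size $n'-t$.

There are at most $e^{3h\ln r}$ such subsets. If $t\ge n/2$, this follows from $\binom nh\le(er)^h$ and $r\ge2$. Otherwise there are at most $4^t$, and $h\ln r\ge ht/n\ge t/2$.

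Fix one subset. It holds each seat with probability at least $1/(2r)$. It therefore holds fewer than $4^\ell$ seats of $\mathcal C_{k,\ell}$ with probability at most $e^{-8\cdot4^\ell}$. Hence $\Pr[\ell_k=\ell]\le e^{-2\cdot4^\ell}$ for $\ell\ge1$.

Put $\nu=\theta/r$ and $\xi_k=1/f_{\ell_k}-1$. If $\ell_k=0$, then $\xi_k=0$. If $\ell_k=\ell\ge1$, then $\xi_k\le16^\ell$ and $\nu\xi_k\le4^\ell$. Using $e^x\le1+xe^x$,
$$\mathbb Ee^{\nu\xi_k}\le1+\nu\sum_{\ell\ge1}16^\ell e^{-4^\ell}\le e^\nu .$$
The $\xi_k$ are independent, so $\Pr[\sum_k\xi_k>5d]\le e^{-4\nu d}=e^{-4h\ln r}$. By a union bound, the assignment works with probability at least $1-e^{-h\ln r}>0$. ∎

*Proof of Lemma 3.* In the Gaussian case, $P_k=\lambda^2$ and the error is at most $C\lambda\sqrt{rq}$. Here $q\le4\min(q,r+m)$, so both claims hold.

Consider the Poisson case, where $r+m\le2q$. By the exponential moment bound, the expected maximum of $B$ Poisson variables with mean $\mu$ is at most $\ln B+(e-1)\mu$. The error is therefore at most
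$$C\sum_g4^g(r+m)\cdot8^{-g}\lambda\sqrt{r/(r+m)}\le C\lambda\sqrt{r(r+m)} .$$

Say that $g$ *succeeds* in a block if the counts drawn by $H$ total at least $4^g(r+m)/r$. This fails with probability at most $e^{-4\cdot4^g}$. Success gives power at least $16^{-g}\lambda^2$ on the block.

For a block $b$, let $g_b$ be the least successful $g<g^*$, or $g^*$ if there is none. Put $\zeta_b=16^{g_b}$. Then
$$\mathbb E\zeta_b\le1+\sum_{g\ge1}16^ge^{-4^g}\le2,\qquad \zeta_b\le16L^2 .$$
The variables $|Q\cap b|\zeta_b$ are independent and at most $M=32d/L^2$. Their sum $\Sigma$ satisfies $\mathbb Ee^{\Sigma/M}\le e^{2(e-1)|Q|/M}$. Hence $\Pr[\Sigma>4|Q|+2LM]\le e^{-2L}$.

Except with probability $Be^{-4L}$, the index $g^*$ succeeds in every block, and then $\sum_{k\in Q}\lambda^2/P_k\le\Sigma$. The two failure probabilities total at most $\delta/2$. ∎

*Proof of Theorem 1.* Fix $j\in H$ with $|H|=h$, and condition on the Poisson counts. Before multiplication by $C_*$, the noise of $H$ has independent coordinates whose Gaussian parts have variance at least $\sigma_j^2/q$. Let $V_k$ be their powers.

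Suppose $\ell(j)\le\Lambda$. If $\ell_k<\ell(j)$, committee $\mathcal C_{k,\ell_k}$ supplies power at least $f_{\ell_k}\sigma_j^2$. Otherwise, party $j$ supplies $f_{\ell(j)}\sigma_j^2\ge f_{\ell_k}\sigma_j^2$. Lemma 2 gives $\sum_k\sigma_j^2/V_k\le6d$.

Suppose $\ell(j)>\Lambda$. The committees give the same bound for the coordinates outside $Q=\{k:\ell_k=\Lambda\}$. We have $|Q|\le6f_\Lambda d$, $\lambda^2\ge f_\Lambda\sigma_j^2$ and $f_\Lambda\ge16^{-\Lambda}\ge1/(16m^2)$. By Lemma 3, with probability at least $1-\delta/2$,
$$\sum_{k\in Q}\sigma_j^2/V_k\le24d+1024\,dm^2/L\le25d .$$

In both cases, Lemma 1 applies except on an event of probability at most $\delta/2$. Averaging over the counts proves (1). ∎

### B. Error

*Proof of Theorem 2.* The Gaussian floor has total variance at most $3\sum_{j\le r}\sigma_j^2/q$ per coordinate, so its error is at most $C\Psi_1$. For the personal layers of class 0, bound the parties $j\le q$ by their amplitudes and the rest by Hoeffding's inequality and a union bound. This also gives $C\Psi_1$. We will use
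$$\lambda_0\min(r,\sqrt{rq})\le C\Psi_1, \tag{4}$$
which holds because $\sigma_j\ge\lambda_0$ for $j\le r$.

If $\Lambda=0$, then $r\ge m$ and only the volunteer layer remains. Lemma 3 and (4) finish the proof.

If $\Lambda\ge1$, then $r<m\le q$. The committees at level $\ell$ contribute at most $CR_\ell\sqrt{f_\ell}\lambda_\ell$. So do the personal layers of class $\ell+1$. The volunteer layer contributes at most $CR_\Lambda\sqrt{f_\Lambda}\lambda_\Lambda$, which is within a constant of the bound for $\ell=\Lambda-1$ or smaller. The remaining error is thus at most
$$C\sum_{\ell<\Lambda}R_\ell\sqrt{f_\ell}\,\lambda_\ell\le C\sum_{\ell<\Lambda}\big(\min(R_\ell,\sqrt{r\theta})+2^{-\ell}r\big)\lambda_\ell .$$

By (4), the term $\ell=0$ and all the terms $2^{-\ell}r\lambda_\ell$ total at most $C\Psi_1$. For $1\le\ell<\Lambda$, the interval $(R_{\ell-1},R_\ell]$ lies in $(r,\sqrt{rm}]$ and contains at least $R_\ell/4$ integers. Each contributes at least $\min(1,\sqrt{r\theta}/R_\ell)\lambda_\ell$ to $\Psi_2$. The other terms therefore total at most $C\Psi_2$. ∎

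## Appendix B. Proof of Theorem 3

Replace each $X_i$ by its difference with an independent copy. This preserves (1) and at most doubles the error. We may thus assume that every $X_i$ is symmetric and that $\alpha=\mathbb E\|X_{[n]}\|_\infty$ is finite. By Jensen's inequality, $\mathbb E\|X_H\|_\infty\le\alpha$ for all $H$.

### A. Two Lemmas

**Lemma 4.** Let $W\in\mathbb R^N$ be $(\epsilon,\delta,\Delta)$-private, with $\sqrt\delta\le\epsilon\le1$ and $N\ge64L$. Put $b=\Delta\sqrt{NL}/(32\epsilon)$. The probability that at least $N/2$ coordinates of $W$ lie in $[-b,b]$ is at most $4e^{-L/4}$.

*Proof.* Call this event $\Gamma$. Let $g=\lfloor L/(4\epsilon)\rfloor$, so that $g\ge L/(8\epsilon)$ and $g\Delta\le b$. Define $T_\omega(z)=\sum_k\omega_k\operatorname{clip}(z_k)$, with clipping to $[-2b,2b]$.

On $\Gamma$, shifting $W$ by $g\Delta\omega$ increases $T_\omega$ by at least $g\Delta N/2$. Applying Definition 1 $g$ times gives, for each $\omega$,
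$$\Pr[\Gamma,\ T_\omega(W)\ge0]\le e^{g\epsilon}\big(\Pr[T_\omega(W)\ge g\Delta N/2]+\delta/\epsilon\big).$$
Average over $\omega$. The left side is at least $\Pr[\Gamma]/2$. By Hoeffding's inequality, the probability on the right is at most $\exp(-g^2\Delta^2N/(32b^2))\le e^{-L/2}$. Finally, $\delta/\epsilon\le e^{-L/2}$ and $g\epsilon\le L/4$. ∎

**Lemma 5.** Let $W_1,\dots,W_p$ be independent symmetric vectors with $\mathbb E\|\sum_gW_g\|_\infty\le\alpha$. Any set of $2^{p+1}$ coordinates has a deterministic partition into pairs $\{k,l\}$ such that
$$\sum_{g\le p}\operatorname{avg}_{\{k,l\}}\mathbb E\frac{|W_{gk}-W_{gl}|}2\le\alpha .$$

*Proof.* Restrict to these coordinates. For a partition $P$, let $\operatorname{dev}(w,P)$ be the minimum of $\operatorname{avg}_k|w_k-z_k|$ over vectors $z$ that are constant on each cell. Put $D_g(P)=\mathbb E\operatorname{dev}(W_g,P)$. Refining $P$ cannot increase $D_g(P)$.

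Start from the trivial partition $P_0$. Obtain $P_g$ by splitting each cell of $P_{g-1}$ into its upper and lower halves according to $W_g$, breaking ties by index. Set $\chi_g(k)=1$ on upper halves and $-1$ on lower halves. Medians minimize absolute deviation, so
$$\operatorname{avg}_k\chi_g(k)W_{gk}=\operatorname{dev}(W_g,P_{g-1}).$$

Every sign pattern equals $(\chi_g(k))_{g\le p}$ for exactly two coordinates $k$. Bound $\max_k\sum_g\omega_gW_{gk}$ below by its mean over the two coordinates with pattern $\omega$, and average over $\omega$. Symmetry, and the independence of $W_g$ from $P_{g-1}$, give
$$\alpha\ge\sum_g\mathbb E\operatorname{dev}(W_g,P_{g-1})=\mathbb E\sum_gD_g(P_{g-1})\ge\mathbb E\sum_gD_g(P_p).$$
Some realization of $P_p$ is the required pairing. ∎

For a set $D$ of disjoint pairs of coordinates, let $Y_i\in\mathbb R^D$ list the half-differences of $X_i$ across the pairs. Shifting the two coordinates of each pair in opposite directions shows that the $Y_i$ satisfy (1). They are independent and symmetric, and $\mathbb E\|Y_{[n]}\|_\infty\le\alpha$.

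### B. The Bound $\Psi_1\le C\alpha$

Choose disjoint sets $H_j\ni j$ of size $h$, one for each $j\le r$. Let $p=\lfloor q\rfloor$. For $g\in[p]$, put
$$I_g=\{j\le r:\ j\equiv g\bmod p\},\qquad W_g=\sum_{j\in I_g}X_{H_j}.$$
Since $2^{p+1}\le d$, disjoint sets of size $2^{p+1}$ cover at least half the coordinates. Applying Lemma 5 to each gives a set $D$ of at least $d/4$ pairs with
$$\sum_g\operatorname{avg}_{k\in D}\mathbb E\Big|\sum_{j\in I_g}Y_{H_j,k}\Big|\le\alpha .$$

Lemma 4 gives $\operatorname{avg}_k\mathbb E|Y_{H_j,k}|\ge\sigma_j/256$. By Khintchine's inequality and convexity of the Euclidean norm, the $g$-th term above is at least $c(\sum_{j\in I_g}\sigma_j^2)^{1/2}$.

The sum $\sum_{j\in I_g}\sigma_j^2$ is at least $\sigma_g^2$ when $g\le r$. By monotonicity of the $\sigma_j$, it is also at least $p^{-1}\sum_{p<j\le r}\sigma_j^2$. Summing over $g$ proves $\Psi_1\le C\alpha$. In particular,
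$$\alpha\ge c\sigma_1 . \tag{5}$$

### C. The Bound $\Psi_2\le C\alpha$

If $r\ge m$, then $\Psi_2=0$. If $r<m$ and $\theta<1/m$, then $\Psi_2\le\sqrt{r/m}\,(1+\ln m)\lambda_0\le C\Psi_1$ by (4). We therefore assume $r<m$ and $\theta\ge1/m$. By (2) and (3),
$$n\ge t\ge\theta d/r\ge d/m^2\ge Lq . \tag{6}$$
Let $s$ be the largest power of two not exceeding $m/10$, and put $\tau=\alpha/s$.

**Step 1: Pairing similar coordinates.** Define
$$\varphi(k,l)=\sum_i\mathbb E\min\{(X_{ik}-X_{il})^2/\tau^2,\ 1\}.$$
Its square root is a pseudometric. We claim that, for a large constant $C_1$, there are no $4^s$ coordinates with all pairwise values $\varphi>C_1s$.

Suppose there are. By the Chernoff bound, with probability at least $1-16^se^{-C_1s/8}\ge3/4$, every pair of them has
$$\sum_i\min\{(X_{ik}-X_{il})^2/\tau^2,\ 1\}\ge C_1s/2 . \tag{7}$$
Let $\mathcal T$ consist of the corresponding vectors $(X_{ik})_{i\le n}$. By symmetry and Markov's inequality, $\rho(\mathcal T)\le2\alpha$ with probability at least $1/2$. Fix an outcome with both properties.

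Apply Fact 2 with $\eta=2K\alpha/\sqrt s$. At most $e^s<4^s$ translates are needed. Two of the vectors thus differ by $y+z$, where $\|y\|_1\le4K\alpha$ and $\|z\|_2\le4K\alpha/\sqrt s$. For this pair, the left side of (7) is at most
$$2\|y\|_1/\tau+2\|z\|_2^2/\tau^2\le(8K+32K^2)s .$$
This contradicts (7) when $C_1$ is large.

A maximal separated set now partitions the coordinates into fewer than $4^s$ cells, within which $\varphi\le4C_1s$. Let $p=\lfloor m\rfloor$. Cut the cells into sets of size $2^{p+1}$, discarding fewer than $4^s2^{p+1}\le d/2$ coordinates. Apply Lemma 5 to $X_1,\dots,X_p$ on each set. We obtain a set $D$ of at least $d/4$ pairs with
$$\sum_i\mathbb E\min\{Y_{ik}^2/\tau^2,1\}\le Cs\quad\text{for every }k\in D, \tag{8}$$
$$\sum_{j\le m}\mu_j\le\alpha,\qquad\text{where }\mu_j=\operatorname{avg}_{k\in D}\mathbb E|Y_{jk}| . \tag{9}$$

**Step 2: Separating wide contributions.** Call a vector in $\mathbb R^D$ *wide* if more than an $e^{-3s}$ fraction of its entries exceed $\tau$ in absolute value. By (8) and Markov's inequality,
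$$\sum_i\Pr[Y_i\text{ is wide}]\le Cse^{3s}\le\sqrt L/2 . \tag{10}$$

Put
$$\phi(y)=\operatorname{sgn}(y)\min\{(|y|-\tau)_+,\alpha\},\qquad U_{ik}=\phi(Y_{ik})\,\mathbf 1\{Y_i\text{ is not wide}\}.$$
Wideness is invariant under a change of sign. Symmetry and Fact 1 therefore give $\mathbb E\max_k|\sum_iU_{ik}|\le2\alpha$.

Let $E_k$ be the event $\sum_iU_{ik}>4\alpha$, and let $A=\operatorname{avg}_k\mathbf 1_{E_k}$. Then $\Pr[A=0]\ge1/2$, so Chebyshev's inequality gives $(\mathbb EA)^2\le2\operatorname{Var}A$.

To bound the variance, write $p_{ik}=\Pr[U_{ik}\ne0]$ and $p_{ikl}=\Pr[U_{ik}U_{il}\ne0]$. The law of $(U_{ik},U_{il})$ is within total variation distance $2(p_{ikl}+p_{ik}p_{il})$ of the product of its marginals. Indeed, the two laws put mass $p_{ikl}$ and $p_{ik}p_{il}$ off the axes. Their marginals agree, so their $L^1$ difference on each punctured axis, and at the origin, is at most the sum of these masses.

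By the definition of wideness, $\operatorname{avg}_lp_{ikl}\le e^{-3s}p_{ik}$ and $\operatorname{avg}_lp_{il}\le e^{-3s}$. Also $\sum_ip_{ik}\le Cs$ by (8). Independence across parties now gives
$$\operatorname{Var}A\le\operatorname{avg}_{k,l}\sum_i2(p_{ikl}+p_{ik}p_{il})\le Cse^{-3s}.$$
Since $s$ is large, $\mathbb EA\le e^{-s}/8$. Thus a set $D_1$ containing at least half of $D$ has $\Pr[E_k]\le e^{-s}/4$ for all $k\in D_1$.

**Step 3: Bounding the remaining standard deviations.** Fix $k\in D_1$ and put $\kappa=s/(5\alpha)$. Stop the partial sums of $(U_{ik})_i$ when they first exceed $4\alpha$. By Lévy's inequality, this happens with probability at most $e^{-s}/2$. The stopped sum never exceeds $5\alpha$, and $\mathbb Ee^{\kappa U_{ik}}\ge1$ for all $i$. Optional stopping for the exponential martingale gives
$$1\le\frac12+\frac{e^s}{\prod_i\mathbb Ee^{\kappa U_{ik}}}.$$

Let $w_i=(\mathbb EU_{ik}^2)^{1/2}$. By symmetry and convexity of $\cosh\sqrt x$, we have $\mathbb Ee^{\kappa U_{ik}}\ge\cosh(\kappa w_i)$. Since $\ln\cosh x\ge\min(x,x^2)/3$ for $x\ge0$,
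$$\sum_i\min(\kappa w_i,\kappa^2w_i^2)\le6s .$$

Define $a_{ik}\ge0$ by
$$a_{ik}^2=\mathbb E\big[\min(Y_{ik}^2,\alpha^2)\,\mathbf 1\{Y_i\text{ is not wide}\}\big].$$
Then $a_{ik}\le w_i+(\mathbb E\min(Y_{ik}^2,\tau^2))^{1/2}$. Split the $w_i$ according to whether they exceed $1/\kappa$, and use (8). This gives $a_{ik}\le y_i+z_i$ for nonnegative vectors with $\|y\|_1\le C\alpha$ and $\|z\|_2\le C\alpha/\sqrt s$.

From now on, $u$ ranges over the powers of two in $[1,s]$. Let $T_k(u)$ be the sum of the $a_{ik}^2$ after deleting the $u$ largest. If $y^*$ is the decreasing rearrangement of $y$, padded with zeros, then
$$\sqrt{T_k(u)}\le\|z\|_2+\sum_{v\ge u}\sqrt v\,y_v^*,$$
where $v$ ranges over powers of two. Multiply by $\sqrt u$ and sum over $u$. Since $\sum_vvy_v^*\le2\|y\|_1$, we obtain $\sum_u\sqrt{uT_k(u)}\le C\alpha$. Consequently,
$$\sum_ux_u\le C\alpha,\qquad\text{where }x_u=\operatorname{avg}_{k\in D_1}\sqrt{uT_k(u)} . \tag{11}$$

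**Step 4: Choosing a coalition.** Fix $u$ and a party $j\le m$, and put $T=4x_u^2/u$. By Markov's inequality, the set
$$D'=\{k\in D_1:\ T_k(u)\le T,\ \ \mathbb E|Y_{jk}|\le8\mu_j\}$$
has size $N\ge|D|/8\ge d/32$. For $k\in D'$, let $\mathcal N_k$ list the $u$ parties with the largest $a_{ik}$. Let $\mathcal W$ contain the parties that are wide with probability above $1/2$. By (10), $|\mathcal W|\le\sqrt L$.

We claim that there are $S\subset D'$ and a set $H$ of $h$ parties outside $\mathcal W$ such that
$$|S|\ge cd\min(1,\theta/u),\qquad \operatorname{avg}_{k\in S}\sum_{i\in H}a_{ik}^2\le64T/r . \tag{12}$$

If $r\le16$, choose any $S$ of size $\min(N,\lfloor t/(2u)\rfloor)$. By (6), it is large enough, and its lists together with $\mathcal W$ contain at most $t$ parties. Take $H$ among the others. The average in (12) is then at most $T$.

Suppose $r>16$. Call a party $i\notin\mathcal W$ *typical* if it lies in at most $4uN/n$ lists and
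$$\sum_{k\in D':\,i\notin\mathcal N_k}a_{ik}^2\le4TN/n .$$
By Markov's inequality and (6), at least $n/4$ parties are typical. Include each $k\in D'$ in $S$ independently with probability $f=\min(1,\theta/u)/32$. A typical party $i$ avoids all selected lists with probability at least $e^{-8fuN/n}\ge r^{-1/4}$.

Condition on this event. At least $N/2$ indices are still sampled independently, and $fN\ge cd/m^2$ is large. Each of
$$|S|\ge fN/4,\qquad \sum_{k\in S}a_{ik}^2\le16fTN/n$$
then holds with probability at least $3/4$. The expected number of typical parties that avoid the lists and satisfy both inequalities is at least $nr^{-1/4}/8\ge h$. Choose an outcome with $h$ such parties and let them form $H$. This proves (12).

**Step 5: Applying privacy.** Let $G$ be the event that no $Y_i$ with $i\in H\setminus\{j\}$ is wide. Since $H$ avoids $\mathcal W$, (10) gives $\Pr[G]\ge e^{-\sqrt L}$. Given $G$, these vectors remain independent and symmetric, the law of $Y_j$ is unchanged, and $\mathbb E[\min(Y_{ik}^2,\alpha^2)\mid G]\le2a_{ik}^2$.

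Put $b=\min\{\alpha,\ \sigma_j\sqrt{|S|/d}/32\}$. Truncating at $\alpha$ and applying Chebyshev's inequality gives
$$\Pr\big[|Y_{H\setminus\{j\},k}|>b/2\ \big|\ G\big]\le\frac8{b^2}\sum_{i\in H}a_{ik}^2 .$$
For $k\in S$, we also have $\Pr[|Y_{jk}|>b/2]\le16\mu_j/b$. Given $G$, the expected fraction of $k\in S$ with $|Y_{H\cup\{j\},k}|>b$ is thus at most
$$\frac{512T}{rb^2}+\frac{16\mu_j}b .$$

Suppose this were at most $1/4$. Then at least half of these coordinates would lie in $[-b,b]$ with probability at least $e^{-\sqrt L}/2>4e^{-L/4}$. This contradicts Lemma 4, because $|S|\ge cd/m^2\ge64L$.

It follows that $b\le C(\mu_j+\sqrt{T/r})$. By (5) and (12), we have proved, for every $u$ and every $j\le m$,
$$\sigma_j\sqrt{\min(1,\theta/u)}\le C\Big(\mu_j+\frac{x_u}{\sqrt{ru}}\Big). \tag{13}$$

**Step 6: Summing over the parties.** For $r<j\le\sqrt{rm}$, let $u(j)$ be the largest power of two not exceeding $\min(s,j^2/r)$. Then $j\le m$ and $j^2/(40r)\le u(j)\le j^2/r$. By (13),
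$$\min\Big\{1,\frac{\sqrt{r\theta}}j\Big\}\sigma_j\le C\Big(\mu_j+\frac{x_{u(j)}}j\Big).$$
The indices $j$ with a given value $u(j)=u$ lie in $[\sqrt{ru},7\sqrt{ru}]$, so their reciprocals sum to at most $3$. Summing over $j$ and using (9) and (11) gives $\Psi_2\le C\alpha$. This completes the proof of Theorem 3. ∎

## Appendix C. Proofs in Section V

*Proof of Corollary 1.* Here $1<r\le2$, so $\Psi_1\asymp\sigma$, and $\theta\asymp t/d$ by (2). If $t/d<1/m$, both sides are of order $\sigma$. Otherwise $n\ge d/m\ge\sqrt{rm}$, and
$$\frac{\Psi_1+\Psi_2}\sigma\asymp1+\sum_{j\le\sqrt m}\min\Big\{1,\frac{\sqrt x}j\Big\}.$$
This has order $\sqrt x\ln(em/x)$ for $1\le x\le m$. For $1/m\le x\le1$, it has order $1+\sqrt x\ln m$, and $\ln m\asymp\ln(em/x)$. ∎

*Proof of Corollary 2.* Put $\sigma=\Delta\sqrt{dL}/\epsilon$. Given an infinitely divisible private $Z$, take $t\ge dm$ and $n=2t$. Give each party an independent $t$-th convolution root of $Z$. Condition (1) holds, and the error is at most $2\mathbb E\|Z\|_\infty$. Corollary 1 gives $\mathbb E\|Z\|_\infty\ge c\sigma\sqrt m$.

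Conversely, run Algorithm 2 with $n=h=1$ and $\lambda=\sigma$, add $\mathcal N(0,(\sigma^2/q)I)$, and multiply by $C_*$. The result is a sum of independent Gaussian and compound Poisson vectors, so it is infinitely divisible. Lemma 3 with $Q=[d]$ and Lemma 1 show that it is $(\epsilon,\delta,\Delta)$-private. By Lemma 3, its error is at most $C\sigma\sqrt m$. ∎
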